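\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\X{\mathcal X}
\def\D{\mathcal D}
\def\cL{\mathcal L}
\def\e{\mathbf e}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bmo}[1]{[\![#1]\!]}

\begin{document}
\title[Path-dependent systems with controlled diffusion]{Classical solutions and strong optimal feedbacks for path-dependent systems with nondegenerate controlled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a recursive control problem for a path-dependent stochastic differential equation in $\R^d$ whose diffusion is controlled and uniformly nondegenerate. The control set is compact. The data are bounded, H\"older continuous in time, and Lipschitz in the present state and in the $L^q$ norm of the past, with $1\le q<2$. The final cost has a Lipschitz Hessian in the final state. We prove that the value function is a classical solution of the fully nonlinear path-dependent Bellman equation. This is false for $q=2$. Suppose further that $q=1$, that the second differences of the data are bounded on $L^1\times L^\infty$, and that the Hamiltonian grows quadratically away from its minimizer. Then the optimal feedback is Lipschitz in the path. Hence there is a unique optimal control adapted to the given Brownian motion, on every finite horizon and without convexity in the state. The results apply to delay evolution equations driven by finitely many controlled noise modes.
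\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the controlled path-dependent equation in $\R^d$
\begin{equation}\label{state0}
dx(t)=b(t,x_t,u(t))dt+\sigma(t,x_t,u(t))dw(t),\quad t\in[0,T],
\end{equation}
where $x(0)$ is given and $x_t:=x(\cdot\wedge t)$. The cost of a control is $J(u(\cdot)):=y(0)$, where
\begin{equation}\label{cost0}
-dy(t)=f(t,x_t,y(t),z(t),u(t))dt-z(t)\cdot dw(t),\qquad y(T)=h(x_T).
\end{equation}
The Brownian motion $w$ is fixed, and controls are adapted to its filtration.

Necessary conditions for such problems go back to Hu and Peng \cite{HP}. Liu, Song and Wang \cite{LSW} obtained a maximum principle for path-dependent evolution equations with controlled diffusion and recursive cost. Nonconvex control domains for delay equations are treated in \cite{GM,MSWZ}. These conditions presuppose an optimal control adapted to $w$, and outside convex problems its existence is a difficult question. Compactness yields a relaxed control on some other probability space \cite{ENJ}. When only the drift is controlled, backward equations yield a feedback whose closed-loop equation is solved in the weak sense \cite{FMT}. Strong optimizers for quadratic drift costs are found in \cite{Le,Us}, for cylindrical or suitably convex final costs. The difference between weak and strong solutions is real, as shown by Tsirelson's equation \cite{Ts} and by the martingale control problem of Cox and Robinson \cite{CR}.

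If the control enters $\sigma$, the optimal feedback depends on the \emph{second} derivative of the value function. For nondegenerate Markovian systems, this derivative is provided by the theorem of Evans and Krylov \cite{Ev,Kr}. In the path-dependent calculus of \cite{Du,CF}, classical solutions are known for linear and semilinear equations \cite{PW,FZ,BT}, while Bellman equations are solved in the viscosity sense \cite{ETZ,RTZ,Zh}. The closest regularity results that we know concern the \emph{first} derivative in the present state. They are due to Bouchard, Loeper and Tan \cite{BLT} and to de Feo, Federico and \'Swi\k{e}ch \cite{dFFS}; see \cite{dFS} for the resulting feedbacks when the diffusion is uncontrolled.

We prove two results for compact control sets, bounded data that are H\"older continuous in time, and uniformly nondegenerate $\sigma$.
\begin{itemize}
\item[(i)] Let the data be Lipschitz in the present state and in the $L^q$ norm of the past, $1\le q<2$, and let $h$ have a Lipschitz Hessian in the final state. Then the value function is a classical solution of the Bellman equation, with bounded H\"older continuous derivatives (Theorem \ref{thm:classical}). The range of $q$ is sharp (Example \ref{ex:sharp}).
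\item[(ii)] Suppose in addition that $q=1$, that the second differences of the data are bounded on $L^1\times L^\infty$, and that the Hamiltonian grows quadratically away from its minimizer. Then the value function inherits the bound on second differences (Theorem \ref{thm:second}). The optimal feedback is Lipschitz, and there is a unique optimal control adapted to $w$ (Theorem \ref{thm:strong}).
\end{itemize}
Neither result requires a short horizon or convexity in the state. The use of $L^1$ together with $L^\infty$ is suggested by \cite[Section 4]{LSW}, whose conditions (C0)--(C2) bound the path derivative on both spaces.

The proof has two components. The first is a scaling observation. During a time $r^2$ the state moves by $r$, so freezing the new piece of path causes an error of order $r^{1+2/q}$. For $q<2$ this is small compared with $r^2$, and the perturbation method of Safonov \cite{Sa} and Caffarelli \cite{Ca} can be adapted. Path-frozen equations were used for comparison principles in \cite{ETZ}, and $L^q$ continuity in the path appears in \cite{RTZ}.

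The second component concerns derivatives in the past, where the noise gives no smoothing. The Hessian in the path solves a Riccati-type system, which could blow up in finite time. To exclude this, we compare the supremum $S$ of the mixed past--present derivatives with a BMO norm $N$ of their derivatives in the present state. Nondegeneracy gives $S^3\le C(1+N^2)$, and this closes an energy estimate for $N$ on intervals of a fixed length. One step, from H\"older continuity to a small BMO norm, is borrowed from the theory of quadratic systems \cite{BF,XZ}.

The controlled noise is finite-dimensional, and the control is not delayed. The coefficients $b,\sigma,f$ may depend on the present state and on distributed delays, but not on pointwise delays. Delays given by arbitrary finite measures are allowed in additive running costs, and in the drift of an infinite-dimensional equation driven by \eqref{state0} (Corollary \ref{cor:see}). We do not settle the case of data that are smooth only for the uniform norm.

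Section \ref{sec:pre} formulates the problem and recalls the parabolic theory that we use. Section \ref{sec:classical} constructs the classical solution, and Section \ref{sec:second} estimates its second path derivative. Optimal controls are obtained in Section \ref{sec:strong}, and Section \ref{sec:app} gives two applications.

\section{Preliminaries}\label{sec:pre}

\subsection{The path space}
Let $\mu$ be the sum of the Lebesgue measure on $[0,T]$ and the unit mass at $T$. Fix $q\in[1,2)$ and put $\X:=L^q(\mu;\R^d)$. The norms $\|\cdot\|_q$ and $\|\cdot\|_\infty$ refer to $\mu$. For a stopped path, the value at $T$ is the present state. On $[0,T]\times\X$ we use the distance
\[
\varrho:=|t-t'|^{1/2}+\|x-x'\|_q .
\]
Let $e_t:=\mathbb I_{[t,T]}$. For a function $\varphi(t,x)$, let $\partial\varphi$ and $\partial^2\varphi$ be the gradient and the Hessian at $0$ of $\R^d\ni\zeta\mapsto\varphi(t,x+\zeta e_t)$, and put
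\[
\D\varphi:=(\varphi,\partial\varphi,\partial^2\varphi).
\]
On paths stopped at $t$, the derivatives $\partial_t,\partial,\partial^2$ are those of Dupire. As in \cite{VZ}, it is convenient to admit paths that are not stopped.

If $X$ is continuous and vanishes on $[0,t]$, then
\begin{equation}\label{window}
\|X(\cdot\wedge s)-X(s)e_{t_0}\|_q\le2(s-t_0)^{1/q}\sup_{[t,s]}|X|,\qquad t_0\le t\le s.
\end{equation}
We also use the following consequence of Taylor's formula, for a function $\psi$ on a Euclidean unit ball and $\delta\le1$:
\begin{equation}\label{interp}
|\psi|\le M\delta,\quad|D^2\psi|\le M\quad\Longrightarrow\quad|D\psi(0)|\le CM\delta^{1/2}.
\end{equation}

\subsection{Formulation of the control problem}
Let $w$ be a finite-dimensional Brownian motion and $U\subset\R^m$ a compact set. Let $\mathcal U_t$ consist of the $U$-valued processes on $[t,T]$ that are progressively measurable for the augmented filtration of $w(\cdot)-w(t)$. For $x\in\X$ and $u\in\mathcal U_t$, consider
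\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=b(s,\Theta_s,u(s))ds+\sigma(s,\Theta_s,u(s))dw(s),\quad X|_{[0,t]}=0,\\
\Theta_s&=x+X(\cdot\wedge s),\\
-dy(s)&=f(s,\Theta_s,y(s),z(s),u(s))ds-z(s)\cdot dw(s),\quad y(T)=h(\Theta_T).
\end{aligned}\right.
\end{equation}
Put $J(t,x;u):=y(t)$ and $V(t,x):=\inf_{u\in\mathcal U_t}J(t,x;u)$. For $t=0$ and constant $x$, this is \eqref{state0}--\eqref{cost0}. We assume the following.
\begin{itemize}
\item[(H1)] The functions $b,\sigma,f$ are continuous, and $b,\sigma,f(\cdot,\cdot,0,0,\cdot)$ are bounded. Uniformly in $u$, they are Lipschitz in $(t,x)$ for $\varrho$, and $f$ is Lipschitz in $(y,z)$. The functions $h,\partial h,\partial^2h$, with derivatives taken in the direction $e_T$, exist and are bounded and Lipschitz on $\X$.
\item[(H2)] There is $\lambda>0$ such that $\sigma\sigma^\top\ge\lambda I$.
\end{itemize}
Then \eqref{state} is well posed. The letter $C$ denotes constants depending only on $T$, $q$, the dimensions, $U$ and the constants in the assumptions.

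For $\chi=(y,p,\Gamma)$, with $\Gamma$ a symmetric matrix, define
\begin{align*}
H(t,x,\chi,u)&:=\tfrac12\tr\big(\sigma\sigma^\top(t,x,u)\Gamma\big)+b(t,x,u)\cdot p+f\big(t,x,y,\sigma^\top(t,x,u)p,u\big),\\
F(t,x,\chi)&:=\min_{u\in U}H(t,x,\chi,u).
\end{align*}
A function $G(\Gamma)$ is \emph{uniformly elliptic} with constant $\Lambda$ if $\Lambda^{-1}\tr\Gamma'\le G(\Gamma+\Gamma')-G(\Gamma)\le\Lambda\tr\Gamma'$ for all $\Gamma'\ge0$. The function $F$ is concave and uniformly elliptic in $\Gamma$, it is Lipschitz in $\chi$, and
\begin{equation}\label{Fstr}
|F(t,x,0)|\le C,\qquad|F(t,x,\chi)-F(t',x',\chi)|\le C(1+|\chi|)(\varrho\wedge1).
\end{equation}

\subsection{Concave parabolic equations}
We recall the Evans--Krylov theory and its Schauder form; see \cite[Chapters 5--6]{Kr}, \cite{Wa} and \cite[Chapter XIV]{Li}. Time runs backward, so the parabolic boundary of $Q_r:=[0,r^2)\times B_r$ consists of its side and its top. Parabolic H\"older spaces are denoted by $C^{2+\alpha}$.

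\begin{lemma}\label{lem:EK}
Let $G$ be concave and uniformly elliptic in $\Gamma$ with constant $\Lambda$, in a finite space dimension.
\begin{itemize}
\item[(i)] Suppose that $|G(t,\zeta,\Gamma)-G(t',\zeta',\Gamma)|\le(\kappa+\Lambda|\Gamma|)(|t-t'|^{1/2}+|\zeta-\zeta'|)^{1/2}$. Then every classical solution of $\partial_tW+G(t,\zeta,D^2W)=0$ in $Q_1$ satisfies
\[
\|W\|_{C^{2+\bar\alpha}(Q_{1/2})}\le C\big(\sup_{Q_1}|W|+\kappa\big).
\]
Here $\bar\alpha\in(0,1)$ and $C$ depend only on $\Lambda$ and the dimension.
\item[(ii)] If $G=G(\Gamma)$ is smooth, the Dirichlet problem in $Q_r$ with continuous data has a solution that is smooth in $Q_r$ and continuous on its closure.
\item[(iii)] If $G(t,x,\chi)$ is Lipschitz in $\chi$ and satisfies \eqref{Fstr}, the Cauchy problem for $\partial_tv+G(t,x,v,Dv,D^2v)=0$ with final datum in $C_b^3$ has a solution in $C_b^{2+\alpha'}$ for some $\alpha'>0$.
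\end{itemize}
\end{lemma}

Estimate (i) is usually stated with the additional term $|G(0,0,0)|$. This term is at most $C(\sup|W|+\kappa)$, as one sees by evaluating the equation at a maximum of $\pm W-3(\sup|W|)(t+|\zeta|^2)$.

\section{Classical solution of the Bellman equation}\label{sec:classical}

\subsection{Finite-dimensional approximation}
Let $I_0:=\{T\}$, $I_i:=[(i-1)T/n,iT/n)$ for $1\le i\le n$, and $\mu_i:=\mu(I_i)$. Let $\X_n\simeq(\R^d)^{n+1}$ be the space of paths that are constant on each $I_i$, and let $\pi_n:\X\to\X_n$ be the averaging projection. It contracts $\|\cdot\|_q$ and $\|\cdot\|_\infty$. Put $\e(t):=\pi_ne_t$. Then $\e_0\equiv1$, and for $i\ge1$ the component $\e_i$ decreases linearly from $1$ to $0$ on $I_i$. Thus
\begin{equation}\label{eprime}
\sum_i\mu_i|\e_i'(t)|=1\ \text{ a.e.},\qquad\int_0^T|\e_i'(t)|dt\le1 .
\end{equation}
For functions on $[0,T]\times\X_n$, we define $\partial,\partial^2,\D$ with $\e(t)$ in place of $e_t$. Hence $\partial=\sum_i\e_i(t)D_i$, where $D_i$ is the gradient in the $i$th coordinate.

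Restrict $F$ and $h$ to $\X_n$, extend $F$ constantly in time, and mollify in all variables at scale $1/n$. The resulting functions $F_n,h_n$ keep the properties of $F,h$ stated in Section \ref{sec:pre}, uniformly in $n$. For $\eps\in(0,1]$, consider
\begin{equation}\label{approx}
\partial_tv+\frac{\eps^2}2\sum_{i\ge1}\tr D_i^2v+F_n(t,x,\D v)=0,\qquad v(T,\cdot)=h_n .
\end{equation}
Since $\e_0=1$, this equation is uniformly parabolic for fixed $n$ and $\eps$. Lemma \ref{lem:EK}(iii) gives a solution $v$. By difference quotients and the linear Schauder estimates, all its derivatives in $x$ belong to $C_b^{2+\alpha'}$. In particular, all suprema estimated below are finite.

The processes associated with \eqref{approx} have the form
\begin{equation}\label{motion}
\Theta_s=x+\int_t^s\e(s')dX(s')+\eps B(s)=x+\pi_nX(\cdot\wedge s)+\eps B(s),\qquad dX=\beta ds+a^{1/2}d\tilde w .
\end{equation}
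Here $|\beta|+|a|\le C$, the processes $X$ and $B$ vanish up to time $t$, and $\tilde w,B$ are independent standard Brownian motions, with $B$ acting on the coordinates $i\ge1$. Since $q\le2$, we have, uniformly in $n$,
\begin{equation}\label{move}
\E\sup_{t\le s\le t+r^2}\big(\|B(s)\|_q+\|\Theta_s-x\|_q\big)\le Cr .
\end{equation}

\subsection{The a priori estimate}

\begin{theorem}\label{thm:apriori}
Assume (H1)--(H2). There are $C,\gamma>0$ and $\eps_n\in(0,1/n]$ such that the solution $v_n$ of \eqref{approx} with $\eps=\eps_n$ satisfies
\begin{gather}
|\D v_n|\le C,\qquad|v_n(t,x)-v_n(t',x')|\le C\varrho,\label{ap1}\\
|\D v_n(t,x)-\D v_n(t',x')|\le C\varrho^\gamma+1/n.\label{ap2}
\end{gather}
\end{theorem}

\begin{proof}
Let $v$ solve \eqref{approx}, and put $M:=1+\sup|\D v|$. Constants $C_n$ may depend on $n$, but not on $\eps$ or $M$. With $\bar\alpha$ from Lemma \ref{lem:EK}(i) in dimension $d$, set
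\[
\gamma_0:=\min\{\tfrac12,\tfrac2q-1\}>0,\qquad\alpha:=\tfrac12\min\{\bar\alpha,\gamma_0\}.
\]

\textit{Step 1. First bounds.} The maximum principle gives $|v|\le C$, and then $|\partial v|\le CM^{1/2}$ by \eqref{interp}. The derivative of $v$ in a direction $\xi\in\X_n$ solves a linear equation whose source is at most $CM\|\xi\|_q$. Hence $v(t,\cdot)$ is $CM$-Lipschitz. It\^o's formula for \eqref{motion} with $X=0$ gives the modulus in time. Applying \eqref{interp} to $v(t,x+\zeta\e(t))-v(t',x'+\zeta\e(t'))$, we arrive at
\begin{equation}\label{first}
|v(t,x)-v(t',x')|\le CM\varrho,\qquad|\partial v(t,x)-\partial v(t',x')|\le CM\varrho^{1/2}.
\end{equation}

\textit{Step 2. Freezing the path.} Fix $(t_0,x_0)$ with $t_0<T$, and translate the cylinders $Q_r\subset\R\times\R^d$ so that they start at $t_0$. Put
\begin{gather*}
\bar v(t,\zeta):=v(t,x_0+\zeta\e(t_0)),\qquad\zeta(x):=x(T)-x_0(T),\\
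F_0(\Gamma):=F_n\big(t_0,x_0,v(t_0,x_0),\partial v(t_0,x_0),\Gamma\big).
\end{gather*}
Let $r\le1$ and $t_0+r^2\le T$. We consider solutions $W$ of $\partial_tW+F_0(D^2W)=0$ of two kinds:
\begin{itemize}
\item[(a)] $W$ is the solution in $Q_r$ that equals $\bar v$ on the parabolic boundary;
\item[(b)] $r^2=T-t_0$, and $W$ is the polynomial
\[
P_*(t,\zeta):=h_n(x_0)+\partial h_n(x_0)\cdot\zeta+\tfrac12\partial^2h_n(x_0)\zeta\cdot\zeta+(T-t)F_0(\partial^2h_n(x_0)).
\]
\end{itemize}
Start \eqref{motion} at a point $(t,x)$ with $(t,\zeta(x))\in Q_r$ and $\|x-x_0\|_q\le Cr$. Take $\beta=0$ and
\[
a=2\int_0^1DF_0\big(\theta\,\partial^2v(s,\Theta_s)+(1-\theta)D^2W(s,\zeta(\Theta_s))\big)d\theta .
\]
This coefficient is bounded, uniformly positive and locally Lipschitz. Note that $\zeta(\Theta_s)=\zeta(x)+X(s)$. Let $\tau$ be the exit time of $(s,\zeta(\Theta_s))$ from $Q_r$ in case (a), and let $\tau=T$ in case (b).

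By the choice of $a$, the drift of $v(s,\Theta_s)-W(s,\zeta(\Theta_s))$ equals $F_0(\partial^2v)-F_n(s,\Theta_s,\D v)$. By \eqref{Fstr} and \eqref{first}, its modulus is at most $CM\varrho^{1/2}$, where $\varrho$ is the distance from $(s,\Theta_s)$ to $(t_0,x_0)$. Thus \eqref{move} yields
\begin{equation}\label{compare}
\Big|v(t,x)-W(t,\zeta(x))-\E\big[v(\tau,\Theta_\tau)-W(\tau,\zeta(\Theta_\tau))\big]\Big|\le CMr^{5/2}.
\end{equation}

Now take $x=x_0+\zeta\e(t_0)$. In case (a), the quantity in square brackets is bounded in modulus by $CM\|\Theta_\tau-x_0-\zeta(\Theta_\tau)\e(t_0)\|_q$. In case (b), it is bounded by $C\|\Theta_T-x_0-\zeta(\Theta_T)e_T\|_q+C|\zeta(\Theta_T)|^3$. By \eqref{window} and \eqref{move}, both bounds have expectation at most $CM(r^{1+2/q}+\eps r)$. Therefore, in both cases,
\begin{equation}\label{freeze}
\sup_{Q_r}|\bar v-W|\le CMr^{2+\gamma_0}\qquad\text{if }r^2\ge\eps .
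\end{equation}

\textit{Step 3. Scales above $\sqrt\eps$.} Let $\delta\in(0,1)$ be a constant to be chosen, let $\eps\le\delta^2$, and put $r_0:=\min\{\delta,\sqrt{T-t_0}\}$. Take $P_0:=0$ if $r_0=\delta$, and $P_0:=P_*$ otherwise. Suppose that $r_0^2\ge\eps$. Then $|\bar v-P_0|\le CKr_0^2$ on $Q_{r_0}$, where
\[
K:=\delta^{-2}\mathbb I_{\{r_0=\delta\}}+Mr_0^{\gamma_0}.
\]
Put $r_k:=\vartheta^kr_0$ with $\vartheta\le1/2$, and let $k_*$ be the first $k$ with $r_k^2<\eps$.

Suppose that $k<k_*$ and $|\bar v-P_k|\le A_kr_k^2$ on $Q_{r_k}$, for a polynomial $P_k$ of parabolic degree at most two. Let $W$ be as in (a) with $r=r_k$, and let $P_{k+1}$ be its parabolic Taylor polynomial of degree two at $(t_0,0)$. After scaling, Lemma \ref{lem:EK}(i) applies to $W-P_k$ with $\kappa=0$. In view of \eqref{freeze}, we may take
\[
A_{k+1}=C\vartheta^{\bar\alpha}A_k+C\vartheta^{-2}Mr_k^{\gamma_0}.
\]
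Fix $\vartheta$ so that $C\vartheta^{\bar\alpha}\le\vartheta^\alpha/2$. By induction, and by comparing successive polynomials on the smaller cylinder,
\begin{equation}\label{iterate}
r_k^{-2}\sup_{Q_{r_k}}|\bar v-P_k|+|D^2P_k-D^2P_{k_*}|\le CK(r_k/r_0)^\alpha,\qquad0\le k\le k_* .
\end{equation}
The constant $C$ does not depend on $\delta$. From now on $C_n$ may depend on $\delta$.

\textit{Step 4. Scales below $\sqrt\eps$.} Let $r^2\le\eps$ and $t_0+r^2\le T$. Use the coordinates $x=x_0+\zeta\e(t_0)+\eps\eta$, where $\eta$ has only the components $i\ge1$. Let $\widehat Q_r$ be the cylinder of radius $r$ in $(t,\zeta,\eta)$. In these coordinates the viscous term is $\frac12\Delta_\eta v$, and the direction $\e(t)$ becomes
\[
\hat\e(t)=\big(1,\ \eps^{-1}(\e(t)-\e(t_0))\big).
\]
On $[t_0,t_0+r^2]$ we have $|\hat\e|\le C_n$ and $|\hat\e'|\le C_nr^{-2}$.

Let $P(t,\zeta)$ have parabolic degree at most two, and let $\ell$ be affine on $\X_n$. Then $v-P-\ell$ solves the equation with operator
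\[
G(t,\zeta,\eta,\widehat\Gamma)=\partial_tP+\tfrac12\tr\widehat\Gamma_{\eta\eta}+F_n\big(t,x,v(t,x),\partial v(t,x),D^2P+\hat\e(t)^\top\widehat\Gamma\hat\e(t)\big).
\]
It is concave and uniformly elliptic with constant $C_n$. By \eqref{Fstr} and \eqref{first}, Lemma \ref{lem:EK}(i) applies after scaling, with $\kappa=C_n(M+|D^2P|)r^{1/2}$. Hence
\begin{equation}\label{small}
|\partial^2v(t_0,x_0)-D^2P|\le C_n\Big(r^{-2}\sup_{\widehat Q_r}|v-P-\ell|+(M+|D^2P|)r^{1/2}\Big).
\end{equation}

If $r_0^2\ge\eps$, take $r=r_{k_*}\ge\vartheta\sqrt\eps$, $P=P_{k_*}$ and $\ell=0$. On $\widehat Q_r$ we have $|v-\bar v|\le CM\eps r$. So \eqref{iterate} and \eqref{small} give
\begin{equation}\label{hess}
|\partial^2v(t_0,x_0)-D^2P_k|\le CK(r_k/r_0)^\alpha+C_nM\eps^{\alpha/2},\qquad0\le k\le k_* .
\end{equation}

If $r_0^2<\eps$, take $r=r_0=\sqrt{T-t_0}$, $P=P_*$ and $\ell(x):=Dh_n(x_0)[x-x_0-\zeta(x)e_T]$. Apply \eqref{compare} in case (b), starting from a point of $\widehat Q_r$. The process $\ell(\Theta_s)$ is a martingale. Since $\e_i\le C_n\eps$ on $[t_0,T]$ for $i\ge1$, the vector $\Theta_T-x_0-\zeta(\Theta_T)e_T$ has $L^2(\Omega)$ norm at most $C_n\eps r$. Taylor's formula for $h_n$ gives
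\[
\sup_{\widehat Q_r}|v-P_*-\ell|\le CMr^{5/2}+C_n\eps r^2 .
\]
By \eqref{small}, estimate \eqref{hess} holds with $k=0$ in this case too.

\textit{Step 5. Conclusion.} Step 1 and \eqref{hess} with $k=0$ yield
\[
M\le C\delta^{-2}+CM^{1/2}+CM\delta^{\gamma_0}+C_nM\eps^{\alpha/2}.
\]
Fix $\delta$ with $C\delta^{\gamma_0}\le1/4$. Then $M\le C$ for all sufficiently small $\eps$, depending on $n$. With \eqref{first}, this proves \eqref{ap1} and the H\"older bounds for $v$ and $\partial v$.

For $\sqrt\eps\le r\le r_0$ and $|\zeta|\le r$, estimates \eqref{iterate} and \eqref{hess} now give
\begin{equation}\label{seconddiff}
\big|\bar v(t_0,\zeta)+\bar v(t_0,-\zeta)-2\bar v(t_0,0)-\partial^2v(t_0,x_0)\zeta\cdot\zeta\big|\le(Cr^\alpha+C_n\eps^{\alpha/2})r^2 .
\end{equation}
Take two points $(t,x),(t',x')$ at distance $\varrho$, and put $r:=\max\{\varrho^{1/3},\sqrt\eps\}$. We may assume that $2r<\delta$. If $T-t$ and $T-t'$ are both at least $r^2$, we use \eqref{seconddiff} at both points. The two second differences differ by at most $C\varrho\le Cr^3$. Otherwise $T-t$ and $T-t'$ are both at most $2r^2$, and we use \eqref{hess} with $k=0$ and the Lipschitz continuity of $\partial^2h_n$. In either case,
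\[
|\partial^2v(t,x)-\partial^2v(t',x')|\le Cr^\alpha+C_n\eps^{\alpha/2}.
\]
This gives \eqref{ap2} with $\gamma=\alpha/3$, for $\eps_n$ small enough.
\end{proof}

\subsection{The classical solution}

\begin{theorem}\label{thm:classical}
Assume (H1)--(H2) with $1\le q<2$.
\begin{itemize}
\item[(i)] The functions $V,\partial_tV,\partial V,\partial^2V$ exist and are bounded and H\"older continuous on $[0,T]\times\X$. The function $V$ is Lipschitz in $x$, and
\begin{equation}\label{HJB}
\partial_tV+F(t,x,V,\partial V,\partial^2V)=0,\qquad V(T,\cdot)=h .
\end{equation}
\item[(ii)] On any filtered probability space with a Brownian motion $\tilde w$, let $dX=\beta ds+\varsigma d\tilde w$ and $X|_{[0,t]}=0$, with $\beta,\varsigma$ bounded and progressively measurable. Then $\Theta_s=x+X(\cdot\wedge s)$ satisfies
\begin{equation}\label{ito}
dV(s,\Theta_s)=\big[\partial_tV+\tfrac12\tr(\varsigma\varsigma^\top\partial^2V)\big](s,\Theta_s)ds+\partial V(s,\Theta_s)\cdot dX(s).
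\end{equation}
\item[(iii)] A control $u\in\mathcal U_t$ is optimal if and only if $u(s)$ minimizes $H(s,\Theta_s,\D V(s,\Theta_s),\cdot)$ over $U$, $ds\times dP$-almost everywhere.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\X$ is separable, Theorem \ref{thm:apriori} and a diagonal argument give a subsequence along which $\D v_n(t,\pi_nx)$ converges at every point. The limit $(\hat V,p,\Gamma)$ is bounded and H\"older continuous, and $\hat V$ is Lipschitz in $x$. Since $\pi_n(x+\zeta e_t)=\pi_nx+\zeta\e(t)$, dominated convergence shows that $p=\partial\hat V$ and $\Gamma=\partial^2\hat V$.

For $\Theta$ as in (ii), apply It\^o's formula and \eqref{approx} to $v_n(s,\pi_n\Theta_s+\eps_nB(s))$, with $B$ independent. As $|D_iv_n|\le C\mu_i^{1/q}$, the integral against $B$ has quadratic variation at most $C\eps_n^2$. The other terms converge by \eqref{move}, \eqref{ap1} and \eqref{ap2}. We obtain \eqref{ito} for $\hat V$, with $-F(s,\Theta_s,\D\hat V)$ in place of the time derivative. Taking $X=0$ shows that $\hat V$ solves \eqref{HJB}.

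Let $u\in\mathcal U_t$, and put
\[
g(s):=H(s,\Theta_s,\D\hat V(s,\Theta_s),u(s))-F(s,\Theta_s,\D\hat V(s,\Theta_s))\ge0 .
\]
By \eqref{ito}, the pair $(\hat V,\sigma^\top\partial\hat V)$, evaluated along the trajectory, solves the backward equation in \eqref{state} with generator $f-g$. Linearizing the difference as in \cite{EPQ}, we get
\begin{equation}\label{gap}
J(t,x;u)-\hat V(t,x)=\E\int_t^Tk(s)g(s)ds .
\end{equation}
Here $k>0$ solves $dk=k(c_1ds+c_2\cdot dw)$ and $k(t)=1$, where $c_1,c_2$ are bounded by the Lipschitz constants of $f$ in $y,z$. Hence $V\ge\hat V$.

Conversely, take a partition of $[t,T]$ of mesh $\rho$. On each interval, let $u$ be a measurably selected minimizer of the Hamiltonian at the left endpoint. Since $\D\hat V$ is bounded and H\"older continuous, the right side of \eqref{gap} tends to zero with $\rho$. Thus $V=\hat V$, and (iii) follows from \eqref{gap}.
\end{proof}

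\begin{example}\label{ex:sharp}
The theorem fails for $q=2$, and hence for $q>2$, even without control. Let $d=T=\sigma=1$, $b=f=0$, and
\[
h(x)=\int_0^1g(t)\,(|x(t)|\wedge1)\,dt,\qquad g(t)=\frac1{\sqrt t\,\log(e/t)} .
\]
Since $g\in L^2(0,1)$, (H1) holds with $q=2$. Let $p_t$ be the heat kernel. The second derivative of $\E(|\zeta+w(t)|\wedge1)$ is $2p_t(\zeta)-p_t(\zeta-1)-p_t(\zeta+1)$, which is at least $2p_t(\zeta)-C$ for $|\zeta|\le1/2$. By Fatou's lemma,
\[
\liminf_{\zeta\to0}\frac{V(0,\zeta e_0)+V(0,-\zeta e_0)-2V(0,0)}{\zeta^2}\ge\int_0^1g(t)(2p_t(0)-C)dt=\infty .
\]
\end{example}

\section{The second path derivative}\label{sec:second}

From now on $q=1$. For an increment $\omega=(\xi,\kappa)\in\X\times\R^l$, write $|\omega|_1:=\|\xi\|_1+|\kappa|$, $|\omega|_\infty:=\|\xi\|_\infty+|\kappa|$, and $\Delta_\omega\varphi:=\varphi(\cdot+\omega)-\varphi$.

\begin{definition}
A function $\varphi$ on a convex subset of $\X\times\R^l$ is of class $\mathcal S$ if, whenever the differences are defined,
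\[
|\Delta_\omega\varphi|\le C|\omega|_1,\qquad|\Delta_\omega\Delta_{\omega'}\varphi|\le C|\omega|_1|\omega'|_\infty .
\]
\end{definition}

Such a function is $C^{1,1}$ along every finite-dimensional space of bounded increments. The product and chain rules therefore show that the class is stable under products of bounded functions, and under substitution into the finite-dimensional variables. We impose two more conditions.
\begin{itemize}
\item[(H3)] The functions $b,\sigma,f$ are defined for all $u\in\R^m$ and are of class $\mathcal S$ in $(x,y,z,u)$, uniformly in $t$. The function $h$ is of class $\mathcal S$.
\item[(H4)] There is a map $\hat u(t,x,\chi)\in U$ with the following property. For each $R$ there is $c_R>0$ such that
\[
H(t,x,\chi,u)\ge F(t,x,\chi)+c_R|u-\hat u(t,x,\chi)|^2\quad\text{for all }t,\,x,\ |\chi|\le R,\ u\in U .
\]
\end{itemize}

\begin{example}
Conditions (H1) and (H3) allow coefficients that, along the stopped path, are $C_b^3$ functions of $t,y,z,u$, the present state, and moving averages $\int_{(t-K)^+}^t\phi(s,x(s))ds$ with $\phi\in C_b^2$. The final cost may also be a $C_b^3$ function of
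\[
x(T)\quad\text{and}\quad\int_0^T\phi\Big(t,x(t),\int_{-K}^0x(t+s)\nu(ds)\Big)dt,
\]
where $\nu$ is any finite measure and a bounded path is prescribed before time $0$. Condition (H4) holds if $U$ is convex, $b$ and $\sigma\sigma^\top$ are affine on $U$, and $f$ is independent of $z$ and uniformly strongly convex on $U$.
\end{example}

\begin{lemma}\label{lem:F}
Assume (H1)--(H4). On $\X\times\{|\chi|\le R\}$, the map $\hat u(t,\cdot)$ is Lipschitz and $F(t,\cdot)$ is of class $\mathcal S$, uniformly in $t$.
\end{lemma}

\begin{proof}
The function $H$ is of class $\mathcal S$ for bounded $(\chi,u)$. Let $u_0,u_1$ be the minimizers at $(x,\chi)$ and $(x,\chi)+\omega$. Adding the two inequalities given by (H4), we get
\[
2c_R|u_1-u_0|^2\le|\Delta_\omega\Delta_{u_1-u_0}H(t,x,\chi,u_0)|\le C|\omega|_1|u_1-u_0| .
\]
This proves the first claim. By the envelope theorem, the derivative of $F$ in a bounded direction $\omega$ is $D_\omega H(t,x,\chi,\hat u)$. A shift by $\omega'$ changes this derivative by at most $C|\omega|_1(|\omega'|_\infty+|\Delta_{\omega'}\hat u|)\le C|\omega|_1|\omega'|_\infty$. We integrate along $\omega$ and use the density of bounded paths in $\X$.
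\end{proof}

The next theorem is the main estimate of the paper.

\begin{theorem}\label{thm:second}
Assume (H1)--(H4) with $q=1$. Then $V(t,\cdot)$ is of class $\mathcal S$, uniformly in $t\in[0,T]$.
\end{theorem}

\begin{proof}
Write $v,F,h$ for $v_n,F_n,h_n$. Subscripts $i,j$ denote the derivatives $D_i,D_j$, and derivatives of $F$ are evaluated at $(t,x,\D v)$. By \eqref{ap1}, (H3) and Lemma \ref{lem:F},
\begin{equation}\label{data}
|v_i|+|F_i|+|F_{i\chi}|+\sum_j\big(|F_{ij}|+|h_{ij}|\big)\le C\mu_i,\qquad|F_{\chi\chi}|\le C .
\end{equation}
It suffices to prove, for all large $n$, that
\begin{equation}\label{goal}
\sum_j|v_{ij}|\le C\mu_i,\qquad0\le i\le n .
\end{equation}
Indeed, this gives $|\Delta_\xi\Delta_\eta v|\le C\|\xi\|_1\|\eta\|_\infty$, which passes to the limit $V$.

Let
\[
\cL:=\partial_t+\frac{\eps_n^2}2\sum_{i\ge1}\tr D_i^2+F_p\cdot\partial+\tr(F_\Gamma\partial^2).
\]
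This is the generator of the Markov process \eqref{motion} with $\beta=F_p$ and $a=2F_\Gamma$. We write $\E_{t,x}$ for its expectation, and evaluate all integrands at $(s,\Theta_s)$. For an interval $I=[s_0,s_1]$, put
\[
\bmo{\varphi}_I^2:=\sup_{t\in I,\ x\in\X_n}\E_{t,x}\int_t^{s_1}|\varphi|^2ds .
\]
By (H2),
\begin{equation}\label{carre}
\cL|\varphi|^2\ge\lambda|\partial\varphi|^2-2|\varphi||\cL\varphi| .
\end{equation}
Introduce the functions
\[
Y_i:=\mu_i^{-1}\partial v_i,\qquad K_i:=1+|Y_i|+|\partial Y_i|,\qquad R:=1+|\partial^3v| ,
\]
so that $|\D v_i|\le C\mu_iK_i$. For $t_0\in[0,T]$, set
\[
S=S(t_0):=1+\max_i\sup_{[t_0,T]\times\X_n}|Y_i|,\qquad N=N(t_0):=\max_i\bmo{K_i}_{[t_0,T]} .
\]
Below, $I$ is a subinterval of $[t_0,T]$ of length at most $\rho\le1$.

\textit{Step 1. The differentiated equations.} Differentiating \eqref{approx} gives
\begin{gather*}
(\cL+F_y)v_i=-F_i,\qquad(\cL+F_y)v_{ij}=-G_{ij},\\
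G_{ij}:=F_{ij}+F_{i\chi}\D v_j+F_{j\chi}\D v_i+F_{\chi\chi}[\D v_i,\D v_j].
\end{gather*}
By the first equation, $|\cL v_i|\le C\mu_i$. Applying \eqref{carre} to $v_i$, we obtain
\begin{equation}\label{energy0}
\bmo{Y_i}_{[0,T]}\le C .
\end{equation}
By the second equation and the Feynman--Kac formula, for $t\ge t_0$,
\begin{equation}\label{vij}
|v_{ij}|\le Cm_{ij}+C\mu_i\mu_jN^2,\qquad m_{ij}(t,x):=\E_{t,x}\Big[|h_{ij}(\Theta_T)|+\int_t^T|F_{ij}|ds\Big].
\end{equation}
We have $\sum_jm_{ij}\le C\mu_i$ by \eqref{data}, and each $m_{ij}(s,\Theta_s)$ is a supermartingale. By \eqref{eprime}, the function $A_i:=\mu_i^{-1}\sum_j|\e_j'|m_{ij}$ therefore satisfies
\begin{equation}\label{Ai}
\E_{t,x}\int_t^TA_i\,ds\le\mu_i^{-1}\sum_jm_{ij}(t,x)\le C .
\end{equation}

Since $\partial v_i=\sum_j\e_jv_{ij}$ and $\partial^2v=\sum_{i,j}\e_i\e_jv_{ij}$, we have
\begin{align*}
(\cL+F_y)\partial v_i&=-\sum_j\e_jG_{ij}+\sum_j\e_j'v_{ij},\\
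(\cL+F_y)\partial^2v&=-\sum_{i,j}\e_i\e_jG_{ij}+\sum_{i,j}(\e_i'\e_j+\e_i\e_j')v_{ij}.
\end{align*}
The sum $\sum_j\e_j\D v_j=(\partial v,\partial^2v,\partial^3v)$ is bounded by $CR$. Using \eqref{eprime}, \eqref{data} and \eqref{vij}, we conclude that for almost every $t\ge t_0$,
\begin{equation}\label{system}
|\cL Y_i|\le C(RK_i+A_i+N^2),\qquad|\cL\partial^2v|\le C(R^2+S).
\end{equation}

\textit{Step 2. The estimate of $R$.} Fix $t\in I=[s_0,s_1]$ and $x$. Put $\varphi:=\partial^2v-\partial^2v(t,x)$ and $\varphi^*_s:=\sup_{t\le s'\le s}|\varphi(s',\Theta_{s'})|$. By \eqref{ap2} and \eqref{move},
\[
\E_{t,x}\varphi^*_{s_1}\le\varpi:=C\rho^{\gamma/2}+1/n .
\]
The process $\varphi^*$ is continuous, adapted and increasing, and it starts at zero. Fubini's theorem and conditioning give
\[
\E_{t,x}\int_t^{s_1}|\varphi|R^2ds\le\E_{t,x}\int_t^{s_1}\Big(\int_s^{s_1}R^2ds'\Big)d\varphi_s^*\le\varpi\bmo R_I^2 .
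\]
Since $\varphi$ is bounded, \eqref{carre} and \eqref{system} yield $\bmo R_I^2\le C(\varpi+\varpi\bmo R_I^2+\rho S)$. Hence there are $\rho_0>0$ and $n_0$, depending only on the data, such that
\begin{equation}\label{Rest}
\bmo R_I^2\le\iota^2:=C(\rho^{\gamma/2}+1/n+\rho S)\qquad\text{for }\rho\le\rho_0,\ n\ge n_0 .
\end{equation}

\textit{Step 3. The energy estimate.} By \eqref{energy0} and the definition of $S$,
\[
\E_{t,x}\int_t^{s_1}|Y_i|ds\le C\min\{\rho S,\sqrt\rho\}.
\]
Apply \eqref{carre} to $Y_i$, and use \eqref{system} and \eqref{Ai}. This gives
\[
\bmo{K_i}_I^2\le C\big(S^2+S\bmo R_I\bmo{K_i}_I+N^2\min\{\rho S,\sqrt\rho\}\big).
\]
By Young's inequality,
\begin{equation}\label{Kest}
\bmo{K_i}_I^2\le C\big(S^2+S^2\bmo R_I^2+N^2\min\{\rho S,\sqrt\rho\}\big).
\end{equation}

\textit{Step 4. The estimate of $S$.} Let $t\ge t_0$ and $I=[t,(t+\rho)\wedge T]$. For every $s\in I$, Dynkin's formula, \eqref{system} and \eqref{Ai} give
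\[
|Y_i(t,x)|\le\E_{t,x}|Y_i(s,\Theta_s)|+C\big(\bmo R_I\bmo{K_i}_I+1+\rho N^2\big).
\]
If $t+\rho\le T$, we average over $s\in I$. By \eqref{energy0}, the first term then contributes at most $C\rho^{-1/2}$. Otherwise we take $s=T$, where $|Y_i|=\mu_i^{-1}|h_{i0}|\le C$.

Suppose that $\rho\le\rho_0$ and $\iota\le1$. Then \eqref{Kest} gives $\bmo{K_i}_I\le C(S+\rho N^2)$, and so
\[
S\le C_1\big(\rho^{-1/2}+\iota S+\rho N^2\big)
\]
for a constant $C_1\ge1$. Choose $\rho:=(4C_1/S)^2$, so that $\rho S=16C_1^2/S$. If $S$ and $n$ exceed suitable constants, then $\rho\le\rho_0$ and $C_1\iota\le1/4$. In that case $S/2\le16C_1^3N^2/S^2$. Thus, for all large $n$ and all $t_0$,
\begin{equation}\label{SN}
S^3\le C(1+N^2).
\end{equation}

\textit{Step 5. Conclusion.} Let $\rho\le\rho_0$, $t_1:=(t_0+\rho)\wedge T$ and $I=[t_0,t_1]$. By \eqref{Rest}, \eqref{Kest} and \eqref{SN},
\[
\bmo{K_i}_I^2\le C\big(S^2+\rho S^3+\sqrt\rho\,N^2\big)\le C\big(1+N^{4/3}+\sqrt\rho\,N^2\big).
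\]
The Markov property at $t_1$ gives
\[
N(t_0)^2\le N(t_1)^2+C\big(1+N(t_0)^{4/3}+\sqrt\rho\,N(t_0)^2\big).
\]
Fix $\rho$ so that $C\sqrt\rho\le1/4$. Since $N(t_0)$ is finite, Young's inequality gives $N(t_0)^2\le2N(t_1)^2+C$. Now $N(T)=0$, and $\rho$ depends only on the data. After $\lceil T/\rho\rceil$ steps we obtain $N(0)\le C$. Summing \eqref{vij} over $j$ proves \eqref{goal}.
\end{proof}

\begin{remark}
The term $\sum_j\e_j'v_{ij}$ records the passage of the present into the past. It plays the role of the running terminal term in the adjoint equation of \cite{LSW}, and it is absent for Markovian systems. A pointwise delay in the cost produces entries $h_{ij}$ of order $\mu_i$ rather than $\mu_i\mu_j$. This is why $A_i$ is estimated only after integration in time.
\end{remark}

\section{Strong optimal controls}\label{sec:strong}

\subsection{Lipschitz continuity of the Hessian}

\begin{lemma}\label{lem:lip}
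Assume (H1)--(H4) with $q=1$. Then $|\D V(t,x+\xi)-\D V(t,x)|\le C\|\xi\|_\infty$ for all $t,x,\xi$.
\end{lemma}

\begin{proof}
We may assume that $0<\|\xi\|_\infty\le1$. Put $\varphi:=\Delta_\xi V/\|\xi\|_\infty$. By Theorem \ref{thm:second}, $\varphi$ is bounded and Lipschitz in $x$ for $\|\cdot\|_1$, uniformly in $\xi$. In particular $|\partial\varphi|\le C$. The number $M:=1+\sup|\partial^2\varphi|$ is finite, and we have to bound it independently of $\xi$.

By Lemma \ref{lem:F}, \eqref{Fstr} and \eqref{interp}, the derivatives $D_\omega F$ with $|\omega|_\infty\le1$ are uniformly H\"older continuous in $(t,x,\chi)$ for bounded $\chi$. Subtract the equations \eqref{HJB} at $x+\xi$ and at $x$, and integrate the derivative of $F$ along the segment joining the two arguments. We get
\[
\partial_t\varphi+\tfrac12\tr(a\partial^2\varphi)+\beta\cdot\partial\varphi+c\varphi+g=0 .
\]
Here $a\ge\lambda I$, and $a,\beta,c,g$ are bounded and H\"older continuous of some order $\gamma'\in(0,1)$, uniformly in $\xi$. In particular $|\partial_t\varphi|\le CM$.

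Fix $(t_0,x_0)$ with $t_0<T$. Let $a_0,\beta_0,\kappa_0$ be the values of $a,\beta,c\varphi+g$ at this point. Let $(T_s)$ be the semigroup on $\R^d$ generated by $\frac12\tr(a_0D^2)+\beta_0\cdot D$, and put $\bar\varphi(s,\zeta):=\varphi(t_0+s,x_0+\zeta e_{t_0})$. Apply \eqref{ito} with the constant coefficients $\beta_0,a_0^{1/2}$, and then \eqref{window}. For $0\le s'<s\le1\wedge(T-t_0)$, this gives
\begin{equation}\label{almost}
\big|\bar\varphi(s',\zeta)-T_{s-s'}\bar\varphi(s,\cdot)(\zeta)-\kappa_0(s-s')\big|\le CMs(\sqrt s+|\zeta|)^{\gamma'} .
\end{equation}
Let $\Psi(s)$ be the Hessian of $T_s\bar\varphi(s,\cdot)$ at $0$. Take $s'=s/4$ in \eqref{almost}, apply $T_{s/4}$, and differentiate its Gaussian kernel twice. The constant term disappears, and
\begin{equation}\label{dyadic}
|\Psi(s/4)-\Psi(s)|\le CMs^{\gamma'/2}.
\end{equation}
Moreover, $\bar\varphi(s,\zeta)$ differs from $\varphi(t_0+s,x_0+\zeta e_{t_0+s})$ by at most $Cs|\zeta|$. If $Z_s$ is Gaussian with mean $\beta_0s$ and covariance $a_0s$, it follows that
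\begin{equation}\label{Psi}
\big|\Psi(s)-\E\,\partial^2\varphi(t_0+s,x_0+Z_se_{t_0+s})\big|\le C\sqrt s .
\end{equation}
Thus $\Psi(s)\to\partial^2\varphi(t_0,x_0)$ as $s\to0$.

Let $s_0:=\min\{\delta,T-t_0\}$ with $\delta\le1$. If $s_0=\delta$, then $|\Psi(s_0)|\le C/\delta$, because $\varphi$ is bounded. Otherwise $|\Psi(s_0)|\le C$ by \eqref{Psi}, because (H1) gives $|\partial^2\varphi(T,\cdot)|\le C$. Summing \eqref{dyadic} over $s=4^{-k}s_0$, we obtain $M\le C/\delta+CM\delta^{\gamma'/2}$. A small $\delta$ gives $M\le C$.
\end{proof}

\subsection{Existence and uniqueness}
Define the feedback
\[
\mathbf u(t,x):=\hat u\big(t,x,\D V(t,x)\big).
\]

\begin{theorem}\label{thm:strong}
Assume (H1)--(H4) with $q=1$, and let $(t,x)\in[0,T)\times\X$.
\begin{itemize}
\item[(i)] The feedback $\mathbf u$ is continuous, and it is Lipschitz in the path for $\|\cdot\|_\infty$, uniformly in time. The forward equation in \eqref{state} with $u(s)=\mathbf u(s,\Theta_s)$ has a pathwise unique strong solution $\bar\Theta$.
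\item[(ii)] The process $\bar u(s):=\mathbf u(s,\bar\Theta_s)$ is the unique optimal control in $\mathcal U_t$.
\item[(iii)] Every $u\in\mathcal U_t$ satisfies
\[
\E\int_t^T|u(s)-\bar u(s)|^2ds\le C\big(J(t,x;u)-V(t,x)\big)^{1/2}.
\]
If $f$ does not depend on $z$, the exponent $1/2$ can be replaced by $1$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $\hat u$ is continuous, being the unique minimizer of a continuous function over a compact set. Lemmas \ref{lem:F} and \ref{lem:lip} give the Lipschitz property of $\mathbf u$. The closed-loop coefficients are therefore bounded and Lipschitz in $X$ for the uniform norm, and (i) follows by Picard iteration.

By Theorem \ref{thm:classical}(iii) and (H4), a control is optimal exactly when $u(s)=\mathbf u(s,\Theta_s)$ almost everywhere along its own trajectory. So (ii) follows from (i).

For any $u\in\mathcal U_t$, put $\psi(s):=|u(s)-\mathbf u(s,\Theta_s)|^2$. By \eqref{gap} and (H4),
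\[
\E\int_t^Tk\psi\,ds\le C\big(J(t,x;u)-V(t,x)\big).
\]
Since $\psi$ and $\E[k(s)^{-1}]$ are bounded, the Cauchy--Schwarz inequality gives $\E\int\psi\,ds\le C(J-V)^{1/2}$. If $f$ does not depend on $z$, then $k^{-1}$ is bounded, and the bound is $C(J-V)$. Finally, Gr\"onwall's inequality gives $\E\|\Theta_T-\bar\Theta_T\|_\infty^2\le C\E\int\psi\,ds$. Together with the Lipschitz property of $\mathbf u$, this proves (iii).
\end{proof}

\section{Some applications}\label{sec:app}

\subsection{Delay evolution equations with controlled noise}
Let $A$ generate a strongly continuous semigroup on a separable Hilbert space $\mathcal H$, and let $G:\R^d\to D(A)$ be linear. Let $\nu_1,\dots,\nu_l$ be arbitrary finite signed measures on $[-K,0]$, and put
\[
\mathbf x_\nu(t):=\Big(\int_{[-K,0]}\mathbf x(t+s)\nu_j(ds)\Big)_{j\le l}\in\mathcal H^l .
\]
Let $X$ solve \eqref{state} with $t=0$ and $x=0$. Consider the mild solution of
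\begin{equation}\label{see}
d\mathbf x(t)=\big[A\mathbf x(t)+b_0(t,\mathbf x_\nu(t))\big]dt+G\,dX(t),
\end{equation}
with a given continuous path on $[-K,0]$, and the cost
\begin{equation}\label{seecost}
\E\Big[h_0(\mathbf x(T))+\int_0^T\big(f_0(t,\mathbf x_\nu(t))+f(t,\Theta_t,u(t))\big)dt\Big].
\end{equation}
Assume that $b_0$ and $f_0$ are bounded and measurable, with two uniformly bounded continuous derivatives in the second variable, and that $h_0\in C_b^3(\mathcal H)$.

\begin{corollary}\label{cor:see}
Let $b,\sigma,f$ satisfy (H1)--(H4) with $q=1$, and let $f$ be independent of $(y,z)$. Then problem \eqref{see}--\eqref{seecost} has a unique optimal control adapted to $w$. It is a Lipschitz feedback of the path of $X$.
\end{corollary}

\begin{proof}
Integration by parts gives $\mathbf x=GX+\phi$ on $[0,T]$, where
\[
\phi(t)=e^{tA}\mathbf x(0)+\int_0^te^{(t-s)A}\big[AGX(s)+b_0(s,\mathbf x_\nu(s))\big]ds .
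\]
This equation has a unique continuous solution $\phi$ for every deterministic $X\in\X$. So the first two terms of \eqref{seecost} define a bounded function $h$ on $\X$.

On paths vanishing before time $0$, the map $\mathbf x\mapsto\mathbf x_\nu$ is bounded on $L^1(0,t)$ and on $L^\infty(0,t)$, uniformly in $t$. Gr\"onwall's inequality gives $\|\Delta_\xi\phi\|_\infty\le C\|\xi\|_1$. Hence $\|\Delta_\xi\mathbf x\|_1\le C\|\xi\|_1$ and $\|\Delta_\eta\mathbf x\|_\infty\le C\|\eta\|_\infty$. By Taylor's formula,
\[
|\Delta_\xi\Delta_\eta b_0(s,\mathbf x_\nu(s))|\le C|\Delta_\xi\Delta_\eta\mathbf x_\nu(s)|+C|\Delta_\xi\mathbf x_\nu(s)|\,\|\eta\|_\infty .
\]
Since $\Delta_\xi\Delta_\eta\mathbf x=\Delta_\xi\Delta_\eta\phi$, a second use of Gr\"onwall's inequality gives $\|\Delta_\xi\Delta_\eta\mathbf x\|_\infty\le C\|\xi\|_1\|\eta\|_\infty$. The same Taylor estimate for $f_0$ and $h_0$ shows that $h$ is of class $\mathcal S$.

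Finally, $\phi$ does not depend on the coordinate $X(T)$. Thus $\partial h=G^*Dh_0(\mathbf x(T))$ and $\partial^2h=G^*D^2h_0(\mathbf x(T))G$ are bounded and Lipschitz, and Theorem \ref{thm:strong} applies.
\end{proof}

The noise in \eqref{see} acts on at most $d$ directions of $\mathcal H$. No smoothing property of the semigroup and no convexity of $f_0$ or $h_0$ is used.

\subsection{Representation under volatility uncertainty}
Let $U$ be a compact set of positive definite matrices, and put $\mathcal G(\Gamma):=\frac12\max_{a\in U}\tr(a\Gamma)$. The complete representation of a $G$-martingale expresses its decreasing part through a second-order integrand. Peng, Song and Zhang \cite{PSZ} obtained it on a completion of the cylindrical functionals. The following corollary gives an explicit sufficient condition, under which the integrand is bounded and continuous.

\begin{corollary}
Let $h$ satisfy (H1) for some $q\in[1,2)$. There are a constant $c$ and bounded H\"older continuous functions $p,\Gamma$ on $[0,T]\times\X$ with the following property. For every progressively measurable $U$-valued process $a$, the martingale $X=\int_0^\cdot a^{1/2}dw$ satisfies
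\[
h(X)=c+\int_0^Tp(t,X_t)\cdot dX(t)+\int_0^T\Big[\tfrac12\tr\big(a(t)\Gamma(t,X_t)\big)-\mathcal G(\Gamma(t,X_t))\Big]dt .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:classical} with $b=f=0$, $\sigma(a)=a^{1/2}$ and final cost $-h$. Take $c=-V(0,0)$, $p=-\partial V$ and $\Gamma=-\partial^2V$, and use \eqref{HJB} and \eqref{ito}.
\end{proof}

In particular, the corollary covers every bounded Lipschitz function of $\int_0^TX(t)dt$.

\end{document}
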